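# RefineVFL: Linear Convergence and Lower Bounds for Asynchronous Vertical Federated Learning with Fixed Gaussian Noise under the PL Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Vertical federated learning (VFL) often protects features by passing embeddings through a Gaussian mechanism. The convergence theorem of OrbiVFL leaves three residual errors, caused by batch sampling, staleness and privacy noise. The last persists for every step size. We present RefineVFL, a protocol that keeps the noise variance and sensitivity of each release and removes all three errors.

Consider a mean-square smooth Polyak–Łojasiewicz (PL) objective with $M$ batches, condition number $\chi$, and Lipschitz embeddings and update maps. With staleness at most $d$, the expected loss gap decays geometrically, at a cost of $\widetilde O(\omega(M+\chi\sqrt M+\chi d))$ releases per constant factor. Here $\omega\ge1$ is the noise-to-signal ratio of a release. We prove that black-box protocols need $\Omega(\omega(M+\chi\sqrt M))$ releases when embeddings are sufficiently wide. For large, well-conditioned problems with wide embeddings and $d\le\sqrt M$, we also identify the optimal contraction per $M$ releases as $(\omega/(1+\omega))^{1+o(1)}$. The composed privacy guarantee equals that of OrbiVFL for the same number of releases, and weakens as that number grows.

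## 1 Introduction

In VFL, passive parties hold different features of the same examples. They send embeddings to an active party, which holds the labels and returns gradients. OrbiVFL (Anonymous, 2026) runs this exchange asynchronously, with $Q$ local updates per batch and Gaussian noise on the embeddings. Write $\phi=\mathcal F-\mathcal F^\star$ for the loss gap. With $K$ passive parties releasing $p$ coordinates each, its main theorem reads

$$
\mathbb E\phi(\Theta_R)\le(1-\mu\eta Q)^R\phi(\Theta_0)+\frac{L\eta Q\sigma_g^2}{\mu}+\frac5{2\mu}\Big[L^2\eta^2G^2(\tau+Q-1)^2+\kappa^2Kp\sigma^2\Big].\tag{1}
$$

Here $\sigma_g^2$ bounds the batch variance, $G$ the parameter displacement and $\tau$ the staleness, and $\sigma^2$ is the noise variance.

Two obstacles stand in the way of improving (1). (i) The noise passes through a nonlinear top model and biases the update. For example, take one party with a zero embedding and the update $\mu\theta-\kappa\|\zeta\|$, where $\zeta$ is the noise. The iterates have limiting mean $\kappa\mathbb E\|\zeta\|/\mu$, so a gap of at least $\kappa^2p\sigma^2/(\pi\mu)$ remains. (ii) Post-processing cannot give a linear rate. If the embeddings themselves are released, the worst-case gap is $\Omega(1/R)$ (Theorem 3).

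We therefore change the query given to the Gaussian mechanism. A passive party releases a clipped, rescaled residual between its embedding and the active party's current estimate. We combine this with a recursive gradient estimator and a backtracking rule that recovers from rare decoding failures. Our contributions are as follows.

- **Linear convergence.** Under assumptions (A1)–(A4) below, the expected gap tends to zero geometrically with constant noise and constant step size. No bound on batch variance or displacement is needed. We add Lipschitz embeddings, whose constant enters only through logarithms (Theorem 1).
- **A matching lower bound.** For black-box protocols and wide embeddings, the noise ratio multiplies the optimization cost $M+\chi\sqrt M$. Theorem 1 is thus optimal up to logarithms in this model when $d\le\sqrt M$ (Theorems 3 and 4).
- **The exact exponent.** For large, well-conditioned problems with wide embeddings and $d\le\sqrt M$, RefineVFL attains the best exponent of any release protocol, including its leading constant (Theorems 2 and 3).

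## 2 Related Work

**VFL and noisy embeddings.** Gu et al. (2021) analyze asynchronous variance-reduced VFL for strongly convex objectives. EF-VFL (Valdeira et al., 2024) keeps a table of embedding estimates and converges linearly under PL with full batches. We borrow its table. Its analysis requires a contractive compressor, and a Gaussian release is not contractive, since the error does not vanish with the input. Beznosikov et al. (2026) obtain an $O(R^{-1/2})$ rate for convex VFL with additive noise. Bias from noisy inputs can be reduced by multilevel estimation (Hu et al., 2021) or deconvolution (Dufraiche et al., 2026), at polynomial rates. Clip21 (Khirirat et al., 2023) adds noise to clipped gradient differences at a fixed threshold.

**Optimization over constrained channels.** Our release rule is the feedback scheme of Schalkwijk and Kailath (1966), with clipping. The backtracking argument follows Feige et al. (1994) and Schulman (1996). The closest analogue of Theorem 2 is due to Lin, Kostina and Hassibi (2021), who determine the contraction factor of quantized gradient descent for one worker, a strongly convex objective and a noiseless bit channel. Jha et al. (2021) prove multiplicative slowdowns for convex optimization over Gaussian channels. In our setting the channel carries the input of a nonlinear model, the objective may be nonconvex, and the cost does not depend on the number of parameters.

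**Finite sums under PL.** Recursive estimators (Nguyen et al., 2017; Fang et al., 2018; Li et al., 2021) give the noiseless complexity $O((M+\chi\sqrt M)\log(1/\epsilon))$. Jiang et al. (2026) study them with delays. Yue et al. (2023) and Bai et al. (2024) give lower bounds on gradient evaluations, the latter for linear-span methods. Theorem 4 instead counts noisy releases, for arbitrary randomized black-box protocols. It uses the rotated chains of Carmon et al. (2020) and a gate at the front of the chain, as in Arjevani et al. (2023). The new ingredient is a key for each link, which must cross the noisy channel.

## 3 Background

**Objective.** Let $\mathcal F=\frac1M\sum_{b=1}^M\mathcal L_b$. The parameter vector has a top block $0$ and bottom blocks $1,\dots,K$. Party $k$ computes the batch embedding $h_{k,b}\in\mathbb R^p$ from its own block, and $h_b$ stacks these embeddings. Let $U_b(x,Z)$ be the gradient obtained at parameters $x$ when the top model receives $Z$ in place of $h_b(x)$. We assume, for all arguments:

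- **(A1)** $\mathcal F^\star=\inf\mathcal F>-\infty$ and $\|\nabla\mathcal F(x)\|^2\ge2\mu\phi(x)$.
- **(A2)** $\frac1M\sum_b\|\nabla\mathcal L_b(x)-\nabla\mathcal L_b(x')\|^2\le L^2\|x-x'\|^2$, with $\chi=L/\mu\ge1$.
- **(A3)** $\|U_b(x,Z)-\nabla\mathcal L_b(x)\|\le\kappa\|Z-h_b(x)\|$, with $\kappa>0$.
- **(A4)** Every $h_{k,b}$ is $H$-Lipschitz.

Conditions (A1) and (A3) are used in (1), and (A2) is the mean-square version of its per-batch Lipschitz condition. By (A2), $\mathcal F$ is $L$-smooth. The constants are public, as is a number

$$s_0\ge\max\Big\{\|\nabla\mathcal F(\Theta_0)\|,\ \kappa\sqrt K\max_{k,b}\|h_{k,b}(\Theta_0)\|\Big\}.$$

**Releases.** A *release* is $q+\zeta$, where $q\in\mathbb R^p$, $\|q\|\le C$, and $\zeta\sim\mathcal N(0,\sigma^2I)$ is fresh. This is a Gaussian mechanism with sensitivity at most $\Delta_2=2C$. In a *release protocol*, each passive party sends at most $R$ releases and nothing else. Messages from the active party are unrestricted. As in (1), $R$ counts releases per party. Define

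$$\omega=p\sigma^2/C^2.$$

We assume $\omega\ge1$, which holds under the privacy calibration of OrbiVFL. If $0<\omega<1$, reducing $C$ makes $\omega=1$ and only strengthens privacy, so Theorem 1 still applies.

**Privacy.** If scheduling does not depend on private data, $R$ releases are $\rho$-zero-concentrated differentially private with $\rho=2Rp/\omega$ (Bun and Steinke, 2016). The same composition applies to $R$ OrbiVFL releases of equal sensitivity. We claim no protection beyond this guarantee. In particular, the active party learns the embeddings more precisely than it would under OrbiVFL.

## 4 Method

### 4.1 Protocol Overview

Fix $\Gamma\ge2$, and put $s_j=s_0\Gamma^{-j}$ and $\varepsilon_j=s_j/(\kappa\sqrt K)$. The parties keep a stack of checkpoints. A checkpoint consists of parameters $\tilde x$, a public table $(Z_{k,b})$, and the gradients $\tilde g_b=U_b(\tilde x,Z_b)$ with mean $\tilde g$. A checkpoint at level $j$ is *valid* if

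$$\|Z_{k,b}-h_{k,b}(\tilde x)\|\le\varepsilon_j\ \text{ for all }k,b,\qquad\text{and every block of }\tilde g\text{ has norm at most }2s_j.$$

Each party can check its own part of these conditions. Level $0$ holds $\Theta_0$ and the zero table.

**Algorithm 1: one phase of RefineVFL, with the top of the stack at level $j$.**

1. Each passive party uses Send (Section 4.2) to report whether all checkpoints in the stack pass its checks. The active party performs its own checks.
2. If a failure is reported or found, remove the top checkpoint unless $j=0$, and end the phase.
3. Otherwise run $n$ steps, in epochs of length $m$, from the top checkpoint $\tilde x$ (Section 4.3). After each step, every party projects its block onto the ball of radius $\varrho s_j/\mu$ around its block of $\tilde x$.
4. Send all $M$ embeddings at the last iterate to accuracy $\varepsilon_{j+1}$. Push the resulting checkpoint.

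The output $\widehat\Theta_R$ is the parameter vector at the top of the stack. Appendix A specifies $n$, $\varrho$ and the remaining parameters.

### 4.2 Release Design

Send transmits a vector $v$, given a public estimate $\hat v_0$, a radius $r$ and an accuracy ratio $A>1$. For a confidence parameter $u>0$, put

$$\theta=\frac1{1+u/\sqrt p},\qquad\omega_u=\frac{\omega}{\theta^2},\qquad\lambda^2=\frac{\omega_u}{1+\omega_u},\qquad r_i=\frac{\lambda^ir}{\theta}.$$

With $\operatorname{clip}$ denoting projection onto the unit ball, it repeats

$$Y_i=C\operatorname{clip}\Big(\frac{v-\hat v_i}{r_i}\Big)+\zeta_i,\qquad\hat v_{i+1}=\hat v_i+(1-\lambda^2)\frac{r_i}{C}Y_i\tag{2}$$

for

$$N(A)=\left\lceil\frac{2\log(A/\theta)}{\log(1+1/\omega_u)}\right\rceil$$

releases. The sender knows each $Y_i$, so this requires no round trips.

### 4.3 Asynchronous Design

Let $\hat g_b(x)$ denote $U_b(x,\cdot)$ evaluated at embeddings delivered by Send. An epoch starting at $x_0$ draws a uniform set $S$ of $\min\{m,M\}$ batches and fresh uniform indices $b_t$. It forms

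$$v_0=\tilde g+\frac1{|S|}\sum_{b\in S}\big(\hat g_b(x_0)-\tilde g_b\big),\qquad v_t=v_{t-1}+\hat g_{b_t}(x_t)-\hat g_{b_t}(x_{t-1}).$$

For $t=0,\dots,m-1$, the parties perform $Q$ local updates with $\eta=\gamma/Q$:

$$x_{t+1}=x_t-\eta\sum_{i=0}^{Q-1}u_{t,i}=:x_t-\gamma w_t.\tag{3}$$

Each block of $u_{t,i}$ may be any convex combination of the corresponding blocks of $v_{\max\{0,t-d\}},\dots,v_t$. The weights may differ across parties and local updates. They may be chosen adversarially from the past, but cannot depend on future samples or noise. This covers delayed estimates and averaging over workers, with $d$ playing the role of $\tau/Q$. The parties synchronize once per epoch.

### 4.4 Convergence Analysis

Define

$$\Lambda=\log\big(2KM\chi\omega(1+d)(1+\kappa H/\mu)\big),\qquad T=\omega\Lambda\Big(1+\frac\Lambda p\Big)\big(M+\chi\sqrt M+\chi d\big).$$

**Theorem 1 (linear convergence).** *Assume (A1)–(A4), $\omega\ge1$ and staleness at most $d$. There are absolute constants $c,c'>0$ and a choice of parameters, independent of $R$, such that for all $R$ and $Q$,*

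$$\mathbb E\phi(\widehat\Theta_R)\le c'(K\chi)^8\,\frac{s_0^2}{\mu}\,e^{-cR/T}.$$

**Theorem 2 (exact exponent).** *Consider problems satisfying (A1)–(A4) with $M\to\infty$ and $\omega\ge1$. Suppose that*

$$K\chi(1+\kappa H/\mu)=M^{o(1)},\qquad d\le\sqrt M,\qquad\log(M\omega)=o(p).$$

*With suitable parameters, for all large $M$ and uniformly in $R$,*

$$\mathbb E\phi(\widehat\Theta_R)\le M\,\frac{s_0^2}\mu\Big(\frac\omega{1+\omega}\Big)^{(1-o(1))R/M}.$$

These bounds become useful only after several passes over the data. The following variant covers shorter runs.

**Proposition 1.** *Assume (A1)–(A3), $\omega\ge1$ and staleness at most $d$. Suppose that the batch-gradient variance is everywhere at most $\sigma_g^2$, that all embeddings have norm at most $Z_0$, and that $\phi(\Theta_0)\le\Delta_0$. For $0<\epsilon<\Delta_0$, the epochs of Section 4.3 alone reach $\mathbb E\phi\le\epsilon$ using*

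$$\widetilde O\Big(\omega\Big[\frac{\sigma_g^2}{\mu\epsilon}+\chi\Big(1+d+\frac{\sigma_g}{\sqrt{\mu\epsilon}}\Big)\Big]\Big)$$

*releases, where the hidden logarithms do not involve $M$.*

Proofs are in Appendix B.

## 5 Lower Bounds

The first bounds allow unlimited computation. One passive party suffices throughout this section.

**Theorem 3.** *Fix $M,p,\mu,\kappa,Z_0$. Each statement below holds for some distribution over problems satisfying (A1)–(A4) with $L=\mu$ and constant embeddings of norm at most $Z_0$.*

*(a) The initial gap is at most $\Delta_0=\kappa^2Z_0^2/(2\mu M)$, and every release protocol has*

$$\mathbb E\phi(\widehat\Theta_R)\ge\frac{\Delta_0}5\Big(\frac\omega{1+\omega}\Big)^{R/M}.$$

*(b) Every protocol whose releases are noisy embeddings, of batches chosen by the active party, has*

$$\mathbb E\phi(\widehat\Theta_R)\ge\frac{\kappa^2}{10\mu}\Big(\frac1{Z_0^2}+\frac R{p\sigma^2}\Big)^{-1}.$$

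Part (a) matches the exponent of Theorem 2.

Call a protocol *black-box* if each party accesses its own batch functions only through values and first derivatives at points of its choice. For the passive party these are the bottom models. For the active party they are the top model composed with the loss. RefineVFL is black-box and uses $O(R)$ evaluations per party.

**Theorem 4.** *There are absolute constants $c,c'>0$ with the following property. Let $N_{\rm ev}\ge1$, and suppose that*

$$\chi\ge c'\sqrt M,\qquad p\ge c'\frac{\chi}{\sqrt M}\log(N_{\rm ev}M\chi).$$

*There is a distribution over problems satisfying (A1)–(A4), with $L/\mu\le\chi$ and initial gap at most $\Delta_0$, on which every randomized black-box protocol with at most $N_{\rm ev}$ evaluations and $R\le c\,\omega\chi\sqrt M$ releases has*

$$\mathbb E\phi(\widehat\Theta_R)\ge\Delta_0/48.$$

*On these problems, $\kappa H/\mu$ and $s_0^2/(\mu\Delta_0)$ are bounded by a fixed polynomial in $M\chi$.*

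By Theorem 3(a), reaching gap $\Delta_0/50$ takes $\Omega(\omega M)$ releases. This already dominates $\omega\chi\sqrt M$, up to a constant, when $\chi<c'\sqrt M$. Theorem 4 covers the remaining range. For wide embeddings and polynomially bounded auxiliary constants, the black-box complexity is therefore

$$\widetilde\Theta\big(\omega(M+\chi\sqrt M)\big),$$

where the hidden factors include the logarithm of the accuracy. RefineVFL attains it for every $d\le\sqrt M$. Proofs are in Appendix C.

## 6 Conclusion

Under (A1)–(A4), fixed Gaussian release noise need not cause an error floor. It multiplies the number of releases by about $\omega$, and our lower bounds show when this cost is unavoidable.

Several limits remain. RefineVFL changes the OrbiVFL protocol: it stores tables and checkpoints, controls batch sampling, and synchronizes once per epoch. We do not show that the logarithms or the term $\chi d$ are necessary, and Theorem 4 concerns mean-square smoothness. High accuracy consumes a large privacy budget, which Theorem 3(a) shows to be unavoidable in the worst case for this release model. We report no experiments.

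## A Math Notation and Parameters

The free parameters are $\Gamma\ge2$, the epoch length $m$ and the confidence parameter $u$. Set

$$\delta=\frac1{4\Gamma^4},\qquad\gamma=\min\Big\{\frac1{2\mu m},\frac1{5L\sqrt{m+d^2}}\Big\},\qquad\vartheta=\gamma^2L^2(m+d^2)\le\frac1{25}.$$

Let $n$ be the least multiple of $m$ such that $\ell:=n\mu\gamma\ge\log(16K\chi\Gamma^2/\delta)$. Then $\ell$ exceeds this logarithm by at most $1/2$. Put

$$\alpha^2=\frac\delta{4\chi\Gamma^2\ell},\qquad\varrho=40\sqrt{K\ell(1+\vartheta/\delta)},\qquad B=1+\frac{\sqrt K\kappa H\varrho}\mu.$$

In a phase at level $j$, each embedding transmission starts from its table entry with radius $B\varepsilon_j$. The ratio is $4mB/\alpha$ inside an epoch and $B\Gamma$ for the new table. A report is a fixed unit vector or its negative, sent from $0$ with radius $1$ and ratio $2$.

An epoch has at most $3m$ transmissions per party. Hence a phase uses at most

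$$R_0=N(2)+3n\,N(4mB/\alpha)+M\,N(B\Gamma)$$

releases per party, and we run $\lfloor R/R_0\rfloor$ phases. The parameters are *admissible* if

$$m\ge\min\{M,\ 10\chi^2\varrho^2/\alpha^2\}\qquad\text{and}\qquad KR_0e^{-u^2/2}\le\delta.\tag{4}$$

## B Convergence Analysis

**Accuracy of one transmission.**

**Lemma 1.** *If $\|v-\hat v_0\|\le r$, then Send has error at most $r/A$ with probability at least $1-N(A)e^{-u^2/2}$.*

*Proof.* Run (2) without clipping and let $\xi_i=(v-\hat v_i)/r_i$. Then $\|\xi_0\|\le\theta$ and

$$\xi_{i+1}=\lambda\xi_i-\frac{1-\lambda^2}{\lambda C}\zeta_i.$$

Since $(1-\lambda^2)/\lambda^2=1/\omega_u$, the added noise has variance $(1-\lambda^2)\theta^2/p$ per coordinate. Thus

$$\xi_i\sim\mathcal N\big(\lambda^i\xi_0,\ (1-\lambda^{2i})\theta^2I/p\big),\qquad\mathbb E\|\xi_i\|^2\le\theta^2.$$

An $a$-Lipschitz function of a standard Gaussian exceeds its mean by more than $au$ with probability at most $e^{-u^2/2}$. Hence $\|\xi_i\|\le\theta+u\theta/\sqrt p=1$, except with that probability. If this holds for all $1\le i\le N(A)$, clipping is never active and the error is at most $r_{N(A)}\le r/A$. ∎

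**Progress of the asynchronous epochs.** A bar denotes the same quantity with exact batch gradients, along the same iterates and with the same weights.

**Lemma 2.** *Run $n$ steps of (3) from a fixed $x_0$, without projection. Here $n$ is any multiple of $m$, $\gamma$ is as in Appendix A, and $\ell=n\mu\gamma$. Suppose each computed batch gradient has mean-square error at most $\nu^2$. Suppose also that in each epoch $\bar v_0$ has mean-square error at most $\beta^2$ as an estimate of the gradient at the epoch's starting point. Put $W=6m^2\nu^2+\frac32\beta^2$. Then*

$$\mathbb E\phi(x_n)\le e^{-\ell}\phi(x_0)+2W/\mu.\tag{5}$$

*With probability at least $1-\delta$,*

$$\max_{t\le n}\|x_t-x_0\|^2\le\frac{8\ell}\mu\Big[\phi(x_0)+\frac{24\vartheta\phi(x_0)+2\ell W/\mu}\delta\Big].\tag{6}$$

*Proof.* **Step 1: descend through one epoch.** Index the epoch by $t=0,\dots,m-1$, and define

$$\Sigma=\sum_t\|x_{t+1}-x_t\|^2,\qquad\mathcal E=\frac\gamma2\sum_t\|w_t-\nabla\mathcal F(x_t)\|^2.$$

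Smoothness, the identity $-2\langle a,w\rangle=\|w-a\|^2-\|a\|^2-\|w\|^2$, (A1) and $\gamma L\le1/2$ give

$$\phi(x_{t+1})\le(1-\mu\gamma)\phi(x_t)-\frac{\|x_{t+1}-x_t\|^2}{4\gamma}+\frac\gamma2\|w_t-\nabla\mathcal F(x_t)\|^2.$$

Let $q=(1-\mu\gamma)^m$, so that $1/2\le q\le1-m\mu\gamma/2$. Unrolling gives, on every sample path,

$$\phi(x_m)+\frac\Sigma{8\gamma}\le q\phi(x_0)+\mathcal E.\tag{7}$$

**Step 2: separate the three errors.** Write

$$w_t-\nabla\mathcal F(x_t)=(w_t-\bar w_t)+(\bar w_t-\bar v_t)+(\bar v_t-\nabla\mathcal F(x_t)).$$

Each $v_t-\bar v_t$ is a partial sum of one list of at most $2m$ errors, each with mean square at most $\nu^2$. The triangle inequality, first within blocks and then across them, bounds $\|w_t-\bar w_t\|$ by the sum of their norms. Thus $\mathbb E\|w_t-\bar w_t\|^2\le4m^2\nu^2$.

Applying Cauchy–Schwarz in each block and summing gives

$$\sum_t\|\bar w_t-\bar v_t\|^2\le d^2\sum_{t\ge1}\|\bar v_t-\bar v_{t-1}\|^2.$$

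The index $b_t$ is drawn after $x_t$ is fixed. By (A2), the right side has expectation at most $d^2L^2\mathbb E\Sigma$.

Finally, $\bar v_t-\nabla\mathcal F(x_t)$ has martingale increments with conditional second moments at most $L^2\|x_t-x_{t-1}\|^2$. Its mean square is therefore at most $\beta^2+L^2\mathbb E\Sigma$. Combining the three bounds,

$$\mathbb E\mathcal E\le\gamma mW+\frac{3\vartheta}{2\gamma}\mathbb E\Sigma.\tag{8}$$

**Step 3: iterate.** Since $3\vartheta/2\le1/16$, equations (7) and (8) give

$$\mathbb E\phi(x_m)+\frac{\mathbb E\Sigma}{16\gamma}\le q\,\mathbb E\phi(x_0)+\gamma mW.$$

Iterating over epochs proves (5). Summing over epochs gives $\mathbb E\Sigma_{\rm tot}\le16\gamma(\phi(x_0)+\ell W/\mu)$. By (8),

$$\mathbb E\mathcal E_{\rm tot}\le24\vartheta\phi(x_0)+2\ell W/\mu.$$

Summing (7) gives

$$\max_t\|x_t-x_0\|^2\le n\Sigma_{\rm tot}\le\frac{8\ell}\mu\big(\phi(x_0)+\mathcal E_{\rm tot}\big).$$

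Markov's inequality proves (6). ∎

**The full protocol.**

**Lemma 3.** *For admissible parameters,*

$$\mathbb E\phi(\widehat\Theta_R)\le5K\chi^2\varrho^2\,\frac{s_0^2}\mu\Big(\frac2{\Gamma^2}\Big)^{\lfloor R/R_0\rfloor}.\tag{9}$$

*Proof.* **Step 1: interpret validity.** An accurate table at level $j$ gives $\|\tilde g_b-\nabla\mathcal L_b(\tilde x)\|\le s_j$ by (A3). A valid checkpoint therefore satisfies

$$\|\nabla\mathcal F(\tilde x)\|\le(2\sqrt{K+1}+1)s_j\le4\sqrt Ks_j,\qquad\phi(\tilde x)\le8Ks_j^2/\mu.$$

Conversely, an accurate table and $\|\nabla\mathcal F(\tilde x)\|\le s_j$ imply validity. In particular, level $0$ is valid.

**Step 2: analyze a phase from a valid stack.** Condition on the past and write $s=s_j$. Projection and (A4) keep every embedding within $B\varepsilon_j$ of its table entry. By Lemma 1 and (4), all transmissions meet their targets with probability at least $1-\delta$.

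Define an auxiliary run with the same randomness and three changes:

- It performs no projection.
- It replaces each decoded embedding that misses its target by the exact embedding.
- It sets $v_0=\bar v_0=\nabla\mathcal F(x_0)$ in any epoch that starts farther than $\varrho s/\mu$ from $\tilde x$.

Lemma 2 applies to this run with $\nu=\alpha s/(4m)$. If $m\ge M$, then $\beta=0$. Otherwise, sampling without replacement and (A2) allow

$$\beta^2=\frac{(L\varrho s/\mu+s)^2}m\le\frac{4\chi^2\varrho^2s^2}m\le\frac25\alpha^2s^2.$$

In both cases $W\le\alpha^2s^2$. By (6), the auxiliary run stays within $\varrho s/\mu$ of $\tilde x$ with probability at least $1-\delta$, because

$$8\ell(8K+192K\vartheta/\delta+1)\le\varrho^2.$$

By (5) and Markov's inequality,

$$\Pr\Big[\phi(x_n)>\frac{s^2}{2L\Gamma^2}\Big]\le2\chi\Gamma^2\big(8Ke^{-\ell}+2\alpha^2\big)\le2\delta.$$

If the auxiliary run stays in the ball and no real transmission fails, the two runs coincide, by induction over the steps. Smoothness gives $\|\nabla\mathcal F\|^2\le2L\phi$. So, with probability at least $1-4\delta=1-\Gamma^{-4}$, the phase produces an accurate table and $\|\nabla\mathcal F(x_n)\|\le s_{j+1}$. It then pushes a valid checkpoint.

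**Step 3: recover from failures.** Let $a$ be the largest index such that levels $0,\dots,a$ are all valid, and put $\Psi=2a-j\le a$. If $a=j$, a valid push increases $\Psi$ by one. If $a<j$, correct reports cause a removal, which also increases $\Psi$ by one. In either case this has conditional probability at least $1-\Gamma^{-4}$. No outcome decreases $\Psi$ by more than one.

Each phase thus multiplies $\mathbb E\Gamma^{-2\Psi}$ by at most $\Gamma^{-2}+\Gamma^{-4}\Gamma^2$. After $P$ phases,

$$\mathbb Es_a^2\le s_0^2\,(2/\Gamma^2)^P.$$

**Step 4: bound the output.** The projections place the top checkpoint within distance

$$\sqrt{K+1}\,\varrho\sum_{i\ge a}\frac{s_i}\mu\le\frac{2\sqrt{2K}\varrho s_a}\mu$$

of checkpoint $a$. Its gradient norm is at most $(4+2\sqrt2\chi\varrho)\sqrt Ks_a\le3\sqrt K\chi\varrho s_a$, since $\chi\varrho\ge40$. Condition (A1) now gives (9). ∎

**Proof of Theorem 1.** Take $\Gamma=2K\chi$, $m=\max\{M,d\}$ and $u^2=c_0\Lambda$. Then $\ell=O(\log\Gamma)$ and

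$$n=\ell\max\{2m,\ 5\chi\sqrt{m+d^2}\}=O\big((M+\chi\sqrt M+\chi d)\log\Gamma\big).$$

All accuracy ratios have logarithm $O(\Lambda)$. Also

$$\frac1{\log(1+1/\omega_u)}\le2\omega_u\le4\omega\Big(1+\frac{u^2}p\Big).$$

It follows that $KR_0/\delta\le c_0^2e^{O(\Lambda)}$, with an implied constant independent of $c_0$. A large absolute $c_0$ therefore ensures (4), and then $R_0=O(T\log\Gamma)$.

In (9), use $2/\Gamma^2\le1/\Gamma$ and $\lfloor R/R_0\rfloor\ge R/R_0-1$. The resulting prefactor is $5K\chi^2\varrho^2\Gamma=O(\Gamma^8)$. ∎

**Proof of Theorem 2.** Take $\Gamma=M^{1/12}$, $m=\lceil M^{3/4}\rceil$ and $u^2=c_0\log(M\omega)$. Then $\ell=O(\log M)$ and, for large $M$,

$$\vartheta\le\frac{\chi^2(m+d^2)}{4m^2}\le M^{-1/2+o(1)}\le\delta.$$

Hence $\varrho$ and $B$ are $M^{o(1)}$, while $\alpha^{-2}=M^{1/2+o(1)}$ and $n=M^{3/4+o(1)}$. The first condition in (4) holds for large $M$. The second holds for a large absolute $c_0$.

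Since $u^2=o(p)$, we have $\theta\to1$ and $\log(1+1/\omega_u)\sim\log(1+1/\omega)$. The reports and epochs use a vanishing fraction of the releases. Rounding is negligible because $\omega\ge1$ and $\Gamma\to\infty$. Therefore

$$R_0=(1+o(1))\frac{2M\log\Gamma}{\log(1+1/\omega)}.$$

Substitute this in (9). Removing the floor leaves a prefactor $M^{1/6+o(1)}\le M$. ∎

**Proof of Proposition 1.** Set $\tilde g_b=0$ and $m=\max\{1,d,\lceil12\sigma_g^2/(\mu\epsilon)\rceil\}$. Then $\beta^2\le\sigma_g^2/m\le\mu\epsilon/12$.

Send each embedding from $0$ with radius $Z_0$, and project the decoded vector onto that ball. Its mean-square error is at most $Z_0^2(A^{-2}+4N(A)e^{-u^2/2})$. Logarithmic values of $\log A$ and $u^2$ thus give $\nu^2\le\mu\epsilon/(48m^2)$, and so $W\le\mu\epsilon/4$.

Apply (5) with the least admissible multiple $n$ of $m$ for which $\ell\ge\log(2\Delta_0/\epsilon)$. The number of releases is at most $3nN(A)$, which gives the claim. ∎

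## C Proofs of the Lower Bounds

Symbols introduced in this appendix are local to it.

**Information in one release.** Let $P_\circ=\mathcal N(0,(\sigma^2+C^2/p)I)$. For $\|q\|\le C$, the Gaussian divergence formula gives

$$\mathrm{KL}\big(\mathcal N(q,\sigma^2I)\,\|\,P_\circ\big)\le\frac p2\log(1+1/\omega).$$

By the chain rule, a run with $R$ releases has divergence at most

$$I_R=\frac{Rp}2\log(1+1/\omega)\tag{10}$$

from the run in which all releases are independent draws from $P_\circ$.

**Proof of Theorem 3.** Let $z$ be uniform on $[-Z_0/\sqrt p,Z_0/\sqrt p]^D$. Suppose $\hat z$ has mutual information at most $I$ with $z$. The Gaussian maximizes entropy for a given second moment, so

$$\mathbb E\|\hat z-z\|^2\ge\frac{2DZ_0^2}{\pi ep}e^{-2I/D}.\tag{11}$$

For (a), take $D=Mp$ and split $z$ into blocks $z_b\in\mathbb R^p$. Let $h_{1,b}\equiv z_b$, and let $E_b$ insert a vector into block $b$. The top parameter $x\in\mathbb R^{Mp}$ starts at $0$, and

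$$\mathcal L_b(x)=\frac\mu2\Big\|x-\frac\kappa\mu E_bz_b\Big\|^2.$$

The assumptions hold with $L=\mu$, and

$$\phi(x)=\frac{\kappa^2}{2\mu M^2}\Big\|\frac{\mu M}\kappa x-z\Big\|^2.$$

By (10), the active party's view has mutual information at most $I_R$ with $z$. Apply (11) and use $2/(\pi e)\ge1/5$.

For (b), take $D=p$, $z_b=z$ and $E_b=I$. The releases are independent draws from $\mathcal N(z,\sigma^2I)$, so their mean is sufficient. The mutual information is at most $\frac p2\log(1+RZ_0^2/(p\sigma^2))$. Apply (11) again. ∎

**Proof of Theorem 4.** Let $J$ be a positive multiple of four, to be chosen below, and let $D=\lfloor p/2\rfloor$.

**Step 1: build a PL chain.** Fix a smooth nondecreasing $\psi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\psi_j(t)=\psi(8t-j)$ for $j=1,2,3$.

Fix a smooth $\varphi$ with $\varphi(-2)=0$ and $0\le\varphi'\le1$. Require $\varphi'=1$ on $[-1,2]$, $\varphi'=0$ outside $[-2,3]$, and concavity on $[-1,\infty)$. With the convention $y_0=1$, define

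$$G(y)=\sum_{i=1}^J\psi_3(y_{i-1})\varphi(y_i).$$

Its Hessian is tridiagonal with bounded entries. Hence $\|\nabla G\|\le c_1\sqrt J$ and $\|\nabla^2G\|\le c_1$ for an absolute $c_1\ge1$.

Put $r=2c_1\sqrt J$ and $\Pi(x)=r\,g(\|x\|/r)\,x/\|x\|$. Here $g$ is smooth, $g(t)=t$ on $[0,1]$, $0\le g'\le1$, and $g$ is constant on $[2,\infty)$. Then $\Pi$ is $1$-Lipschitz, is the identity on the ball of radius $r$, has norm at most $2r$, and has second derivative $O(1/r)$.

For $V\in\mathbb R^{D\times J}$ with orthonormal columns $v_i$, set

$$y=V^\top\Pi(x),\qquad\Phi(x)=\tfrac12\|x\|^2-G(y).$$

This function is $O(1)$-smooth. The scalar function $e(t)=t^2/2-\varphi(t)$ decreases until $t=1$ and increases afterwards. Since $\Phi(x)\ge\sum_ie(y_i)$, the minimum is $\Phi^\star=Je(1)$, attained at $x=V\mathbf 1$. Also $\Phi(x)-\Phi^\star\le\|x\|^2/2+3J$.

We check the PL inequality in three cases.

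- If $\|x\|\ge r$, then $\|\nabla\Phi\|\ge\|x\|/2$ and the gap is $O(\|x\|^2)$.
- If $\|x\|<r$ and $i$ is the first index with $y_i<1/2$, then $\langle v_i,\nabla\Phi\rangle\le y_i-\varphi'(y_i)\le-1/2$. The gap is $O(J)$.
- If $\|x\|<r$ and all $y_i\ge1/2$, then $\Phi$ agrees to first order with $\frac12\|x-Vy\|^2+\sum_ie(y_i)$. As $e$ is $1$-strongly convex on $[-1,\infty)$, the gap is at most $\|\nabla\Phi\|^2/2$.

Thus, for an absolute $c_2\ge1$, $\Phi$ is $c_2$-smooth and has PL constant $1/(c_2J)$. Moreover,

$$y_i\le\tfrac18\text{ for all }i>J/2\quad\Longrightarrow\quad\Phi(x)-\Phi^\star\ge\frac J2\int_{1/8}^1(1-t)\,dt\ge\frac J6.\tag{12}$$

**Step 2: lock each link.** Take unit vectors $a_1,\dots,a_J\in\mathbb R^D$, called keys, and put $\lambda_i(z)=\psi(4\|z-a_i\|^2)$. The bottom model is $h(x)=(x,a(x))$, padded by a zero if $p$ is odd, where

$$a(x)=\sum_{i=1}^J\psi_2(y_{i-1})\prod_{j\ge i}\big(1-\psi_2(y_j)\big)\,a_i.$$

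The top function is

$$f(x,z)=\tfrac12\|x\|^2-\sum_{i=1}^J\psi_3(y_{i-1})\varphi(y_i)\Big[1-\lambda_i(z)\prod_{j\ge i}\big(1-\psi_1(y_j)\big)\Big].$$

Suppose $\psi_3(y_{i-1})\prod_{j\ge i}(1-\psi_1(y_j))>0$. Then $y_{i-1}>3/8$, and $y_j<1/4$ for all $j\ge i$. This forces $a(x)=a_i$, so $\lambda_i(a(x))=0$. Consequently $f(h(x))=\Phi(x)$ for every $x$.

Give each batch $b$ its own parameter block $x_b$, all held by the passive party and initialized at $0$. Give it an independent uniformly random frame $V_b$ and independent uniform keys. Then $\mathcal L_b=\Phi_b(x_b)$, and (A1) and (A2) hold with

$$L=\frac{c_2}{\sqrt M},\qquad\mu=\frac1{c_2JM},\qquad\Delta_0=3J.$$

Choose the largest multiple $J$ of four with $c_2^2J\sqrt M\le\chi$. For large $c'$, we have $J=\Theta(\chi/\sqrt M)$.

The product rule bounds the Lipschitz constants of $h$ and $\nabla f$ by polynomials in $J$. Since $U_b=Dh_b^\top\nabla f_b$, conditions (A3) and (A4) hold with polynomial $\kappa$ and $H$. Finally, $\|h_b(0)\|=1$ and $\|\nabla\mathcal F(0)\|=O(1)$, which gives the bound on $s_0$.

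**Step 3: reveal links one at a time.** For each batch keep a counter $\nu$, initially zero. A query to either function is *lucky* if $y_j\ge1/8$ for some $j>\nu$.

Near a query that is not lucky, all $\psi_1(y_j),\psi_2(y_j),\psi_3(y_j)$ with $j>\nu$ vanish. There $h$ depends only on the keys and $v_1,\dots,v_\nu$. The function $f$ depends only on the first $\nu$ keys and columns, apart from the term

$$-\psi_3(y_\nu)\varphi(y_{\nu+1})\big(1-\lambda_{\nu+1}(z)\big),$$

which is absent when $\nu=J$. This term and its gradient vanish unless $\|z-a_{\nu+1}\|<1/2$. A top query satisfying that inequality *opens* a link: we reveal $v_{\nu+1}$ and $a_{\nu+1}$, answer the query, and increase $\nu$.

Define a simulated run that always answers by these truncated formulas. Treat the $M$ output blocks as final queries. The real and simulated runs agree until the first lucky query.

In the simulated run, given the past, every unrevealed column is uniform on the unit sphere orthogonal to the revealed columns of its batch. For a uniform unit vector $v\in\mathbb R^k$ and a fixed unit vector $w$, we use the cap bound $\Pr[\langle v,w\rangle\ge t]\le e^{-kt^2/2}$ (Ball, 1997). Since $\|\Pi(x)\|\le2r$, the probability of any lucky query is at most

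$$(N_{\rm ev}+M)\,J\exp\Big(-\frac{D-J}{512r^2}\Big)\le\frac18,$$

by the assumption on $p$ with $c'$ large.

**Step 4: charge each opening to the channel.** Let $\mathcal A$ be the event that the simulated run opens at least $k=MJ/4$ links. First replace all releases by independent draws from $P_\circ$. The active party then receives no information from the passive party.

For a uniform key $a$ and fixed $z$, the event $\|z-a\|<1/2$ implies $\langle a,z/\|z\|\rangle>\sqrt3/2$. Its probability is at most $e^{-3D/8}$.

Fix a set $S$ of $k$ positions among the top queries. Consider the process that treats every query outside $S$ as not opening a link, without inspecting the next key. Until a query in $S$ fails, each query in $S$ tests a key independent of the past. All $k$ tests succeed with probability at most $e^{-3Dk/8}$. If the first $k$ openings occur exactly at $S$, then all these tests succeed. A union bound over $S$, with $N_{\rm ev}\le e^{D/8}$, gives

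$$\Pr\nolimits_\circ[\mathcal A]\le e^{-Dk/4}\le e^{-pMJ/48}.$$

Now restore the releases. By (10) and data processing,

$$\Pr[\mathcal A]\,\log\frac1{\Pr_\circ[\mathcal A]}\le I_R+\log2.$$

If $R\le\omega MJ/200$, then $I_R\le pMJ/400$. For large $c'$, it follows that $\Pr[\mathcal A]\le1/8$.

**Step 5: conclude.** With probability at least $3/4$, no query is lucky and fewer than $MJ/4$ links are opened. At least half of the batches then have $\nu\le J/2$, and their output blocks satisfy (12). Therefore

$$\mathbb E\phi(\widehat\Theta_R)\ge\frac34\cdot\frac12\cdot\frac J6=\frac{\Delta_0}{48}.$$

Since $MJ=\Theta(\chi\sqrt M)$, this proves the theorem. ∎
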